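# Describing basic scenarios of chance constraints one coefficient at a time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A basic scenario of level $\varepsilon$ for a 0-1 chance constraint is a deterministic vector of coefficients lying below the upper $\varepsilon$-quantile of every subset sum. We ask how far these $2^n-1$ conditions can be replaced with computations on single coefficients, when the coefficients are independent and otherwise arbitrary. Exact descriptions may need exponential size, since every set function occurs as such a quantile function. However, for $\varepsilon\le 1/2$, an extended formulation with $O(n^2\ln(1/\varepsilon))$ inequalities accepts all scenarios of level $\varepsilon$, and only scenarios of level $\Omega(\varepsilon^2/\ln(1/\varepsilon))$. Among tests that sum one term per coefficient and accept all scenarios of level $\varepsilon$, the best level guaranteed uniformly in $n$ is asymptotic to $\varepsilon^2/\ln(1/\varepsilon)$ as $\varepsilon\to0$. Finally, if each component of a scenario has level at least $\varepsilon$ for any number of i.i.d. copies of its own coefficient, the worst level of the whole scenario is asymptotic to $\varepsilon/\ln(1/\varepsilon)$.

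*keywords:* chance-constrained programming, extended formulations, sums of independent random variables

## 1 Introduction

Exact methods for chance-constrained integer programs need good linear relaxations. Klopfenstein [10] obtains them from *basic scenarios*, which are deterministic coefficient vectors for which every feasible 0-1 point remains feasible. In his experiments, the choice of this vector can decide whether an instance is solved in seconds or not at all. Up to closure, basic scenarios form a polyhedron with one inequality per subset of coefficients. For independent gaussian coefficients and $\varepsilon\le1/2$, it is an extended polymatroid (see [2]).

Outside this case, few constructions are available. Lemma 8 of [10] treats the coefficients separately, but unless they are symmetric, its values tend to the bottom of their supports as $n$ grows. Lemma 12 of [10] gives a non-dominated scenario, but requires i.i.d. perturbations. This suggests two questions. Can the i.i.d. construction be applied to each coefficient separately when the distributions differ? More generally, how much of the polyhedron can be recovered by examining one coefficient at a time?

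Separable conditions are classical for inner approximations of chance constraints, such as the Bernstein approximation [12], which needs exponential moments. Outer approximations of a related kind appear in [1]. The effective bandwidths of [9] treat large values separately, and allow some slack in the capacity. Our questions call for lower bounds on tail probabilities with no moment assumption and no change of threshold.

The closest earlier result we know is due to Hahn and Klass [6]. For one sum of arbitrary i.i.d. random variables (r.v.s), they construct a truncated exponential bound $F$ such that the tail probability lies between a constant times $F^2$ and $2F$. The idea of combining a truncation with an exponential bound is taken from there. For non-identical summands, the estimates of [7, 8] assume symmetry or a Lévy-type property, and lose a constant factor in the threshold. For the particular case of weighted Bernoulli sums exceeding their mean, where sharper bounds are available, see [4, 11].

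The present paper answers both questions for independent coefficients with arbitrary distributions. Section 2 gives the framework. Section 3 shows that exact descriptions may be exponential (Proposition 1), and that a compact one exists if the level may drop to order $\varepsilon^2/\ln(1/\varepsilon)$ (Proposition 2). Section 4 determines the asymptotic loss, including its constant, for the i.i.d. construction (Proposition 4) and for the best additive test (Proposition 5).

## 2 Notations and preliminaries

### 2.1 Main framework

Let $I=\{1,\dots,n\}$. Throughout, a *row* is a vector $A=(A_1,\dots,A_n)$ of **independent** real r.v.s. No other assumption is made on their distributions. Given $b\in\mathbb R$ and $\varepsilon\in(0,1)$, the feasible set is:

$$X_\varepsilon=\Big\{x\in\{0,1\}^n \mid \mathbb P(Ax\le b)\ge 1-\varepsilon\Big\}.$$

We write $v(S)=\sum_{i\in S}v_i$, $t_+=\max\{t,0\}$ and $\mathbb E[Y;F]=\mathbb E[Y\mathbf 1_F]$. The upper quantile of a r.v. $Y$ is $q_\varepsilon(Y)=\max\{t\mid \mathbb P(Y\ge t)\ge\varepsilon\}$.

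**Definition 1** *The level of a scenario $a\in\mathbb R^n$ is:*

$$d(a)=\min_{\emptyset\ne S\subseteq I}\mathbb P\big(A(S)\ge a(S)\big).$$

Our object of study is the polyhedron:

$$\mathcal B_\varepsilon=\{a\mid d(a)\ge\varepsilon\}=\big\{a \mid a(S)\le q_\varepsilon(A(S))\ \text{ for all } S\neq\emptyset\big\}.$$

In [10], $a$ is called basic when $\mathbb P(A(S)>a(S))>\varepsilon$ for all $S\ne\emptyset$. Such scenarios lie in $\mathcal B_\varepsilon$. Conversely, if $d(a)>\varepsilon$, then decreasing all components of $a$ by any positive amount gives a basic scenario. In that case $ax\le b$ is valid for $X_\varepsilon$, since $ax>b$ implies $\mathbb P(Ax>b)\ge\mathbb P(Ax\ge ax)>\varepsilon$. When the coefficients have everywhere positive densities, $\mathcal B_\varepsilon$ is exactly the closure of the set of basic scenarios.

### 2.2 Two classical inequalities

Both statements can be found in [3].

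**Efron–Stein inequality:** Let $g$ be a square integrable function of independent r.v.s, and let $g_j$ be obtained by replacing the $j$-th one with an independent copy. Then $\operatorname{Var}(g)\le\sum_j\mathbb E[(g-g_j)_+^2]$.

**Pinsker's inequality:** If $W$ and $W'$ are positive r.v.s with mean 1, then:

$$\mathbb E(W'-W)_+=\mathbb E(W-W')_+\le\sqrt{\tfrac12\,\mathbb E[W'\ln(W'/W)]}.$$

## 3 Describing $\mathcal B_\varepsilon$ with linear inequalities

### 3.1 On exact descriptions

At one fixed level, independence places no restriction on the right hand sides defining $\mathcal B_\varepsilon$.

**Proposition 1** *Let $\varepsilon\in(0,1)$, and let $q$ be any real function on the non-empty subsets of $I$. There is a row, whose coefficients have everywhere positive densities, such that $q_\varepsilon(A(S))=q(S)$ for all $S\neq\emptyset$.*

The proof is given in Appendix A. If $q$ is the rank function of a matroid, then $\mathcal B_\varepsilon\cap\mathbb R^n_+$ is the matroid polytope. Rothvoß [13] proved that some matroid polytopes need $2^{(1/2-o(1))n}$ inequalities in any extended formulation. Hence the same holds for $\mathcal B_\varepsilon$, and a compact description valid for all rows must be approximate.

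### 3.2 Valid inequalities from capped cumulants

From now on, $0<\varepsilon\le1/2$. Since $(2+\ln K)/K$ decreases from 2 to 0 on $[1,\infty)$, we can define $K>1$ and $\ell$ by:

$$\ell=K\varepsilon=2+\ln K. \tag{1}$$

Then $K>8$ and $\ell>4$. Moreover, $\ell\sim\ln(1/\varepsilon)$ as $\varepsilon\to0$.

**Definition 2** *For $\theta\ge0$, the capped cumulant $\Lambda_i(\theta)$ is the real number for which the r.v.*

$$U_i(\theta)=\min\big\{K,\ e^{\theta A_i-\Lambda_i(\theta)}\big\}$$

*has mean 1. We denote $W_S(\theta)=\prod_{i\in S}U_i(\theta)$.*

Without the cap $K$, this would be the usual function $\ln\mathbb E e^{\theta A_i}$. The definition has the form of a shortfall risk measure [5], with a bounded loss function.

The map $(\theta,\lambda)\mapsto\mathbb E\min\{K,e^{\theta A_i-\lambda}\}$ is continuous. As a function of $\lambda$, it is non-increasing from $K$ to 0, and strictly decreasing wherever it is below $K$. Hence $\Lambda_i$ is well defined and continuous, and $U_i(0)=1$. Adding a constant $t$ to $A_i$ adds $\theta t$ to $\Lambda_i(\theta)$. Adding a non-negative r.v. cannot decrease it.

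Let $1\le w\le1/\varepsilon$ and $\Theta\subseteq(0,\infty)$. We denote by $\mathcal C(w,\Theta)$ the set of scenarios satisfying:

$$a_i\le q_\varepsilon(A_i),\qquad\forall i\in I, \tag{2}$$

$$\sum_{i\in I}\big(\theta a_i-\Lambda_i(\theta)\big)_+\le\ln w,\qquad\forall\theta\in\Theta. \tag{3}$$

When $\Theta=(0,\infty)$, we simply write $\mathcal C(w)$. Each term in these conditions involves only one coefficient. Observe that (3) implies:

$$W_S(\theta)\le w\,e^{\theta(A(S)-a(S))},\qquad\forall S\subseteq I,\ \forall\theta\in\Theta. \tag{4}$$

**Lemma 1** $\mathcal B_\varepsilon\subseteq\mathcal C(1/\varepsilon)$.

**Proof:** Let $a\in\mathcal B_\varepsilon$. Condition (2) is clear. Fix $\theta>0$, and set $g_i=\theta a_i-\Lambda_i(\theta)$ and $u_i=K\,\mathbb P(U_i(\theta)=K)\in[0,1]$. Let $S=\{i\mid g_i>0\}$, which may be assumed non-empty. We must show that $e^{-g(S)}\ge\varepsilon$.

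Let $T\subseteq S$ be non-empty, and let $F$ be the event that $U_i(\theta)<K$ for all $i\in T$. On $F$, the inequality $A(T)\ge a(T)$ is equivalent to $W_T(\theta)\ge e^{g(T)}$. Furthermore, $\mathbb E[W_T(\theta);F]=\prod_{i\in T}(1-u_i)\le e^{-u(T)}$. The union bound and Markov's inequality give:

$$\varepsilon\le \frac{u(T)}K+e^{-g(T)-u(T)}. \tag{5}$$

Suppose that $u(S)\ge\ln K$. A minimal $T\subseteq S$ with $u(T)\ge\ln K$ satisfies $u(T)<1+\ln K$. Then (5) gives $\varepsilon<(2+\ln K)/K$, which contradicts (1). Hence $u(S)<\ln K$.

The convex function $u\mapsto u/K+e^{-g(S)-u}$ is at least $\varepsilon$ at $u(S)$, and less than $\varepsilon$ at $\ln K$. It is therefore at least $\varepsilon$ at $u=0$. □

The proof uses the constraints of all the subsets $T$. This is how the definition of a basic scenario rules out an accumulation of rare large values.

### 3.3 An inequality for products

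To obtain a converse, we need to bound $\mathbb P(W_S(\theta)>w)$ from below. The next lemma limits how much of the mean of a product can come from an event of very small probability.

**Lemma 2** *Let $U_1,\dots,U_s$ be independent r.v.s with values in $[0,\rho]$ and mean 1. Let $W=\prod_jU_j$ and $w\ge1$, and set $p=\mathbb P(W>w)$ and $\beta=\mathbb E[W;W>w]$. If $\beta\le3/5$, then:*

$$\sqrt{\beta(1-\beta)}\le\sqrt{wp}+\sqrt{2\rho wp+\Big(\frac{5w}{4\rho}\Big)^2}. \tag{6}$$

**Proof:** Let $\mathbb Q$ be the probability with density $W$. Under $\mathbb Q$, the $U_j$ are independent and positive. Consider $g=(1-\sqrt{w/W})_+$.

Since $\mathbb Q(g>0)=\beta$, the Cauchy–Schwarz inequality gives $\operatorname{Var}_{\mathbb Q}(g)\ge(1-\beta)\,\mathbb E_{\mathbb Q}[g^2]$. Moreover, $\mathbb E_{\mathbb Q}[g^2]=\mathbb E[(\sqrt W-\sqrt w)_+^2]$, so the triangle inequality in $L^2$ gives $\sqrt\beta\le\sqrt{wp}+\sqrt{\mathbb E_{\mathbb Q}[g^2]}$. Hence:

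$$\sqrt{\beta(1-\beta)}\le\sqrt{wp}+\sqrt{\operatorname{Var}_{\mathbb Q}(g)}. \tag{7}$$

Let $g_j$ be obtained by replacing $U_j$ with an independent copy $U_j'$. We can have $g>g_j$ only if $W>w$ and $U_j>U'_j$. In that case:

$$g-g_j\le\sqrt{w/W}\,\Big(\sqrt{U_j/U_j'}-1\Big).$$

When all variables are sampled under $\mathbb Q$, the density of $(U_1,\dots,U_s,U_j')$ with respect to sampling under $\mathbb P$ is $WU_j'$. The Efron–Stein inequality under $\mathbb Q$ then yields:

$$\operatorname{Var}_{\mathbb Q}(g)\le w\,\mathbb E\Big[\sum_jV_j\,;\,W>w\Big],\qquad V_j=\mathbb E\Big[\big(\sqrt{U_j}-\sqrt{U_j'}\big)_+^2\ \Big|\ U_j\Big].$$

The $V_j$ are independent with values in $[0,\rho]$. Let $v=\sum_j\mathbb EV_j$. For $y\in[0,1]^s$ we have $\sum_jy_j\le2+\sum_{i<j<k}y_iy_jy_k$, because both sides are affine in each variable and the inequality holds at 0-1 points. Taking $y_j=V_j/\rho$, we get:

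$$\operatorname{Var}_{\mathbb Q}(g)\le2\rho wp+\frac{wv^3}{6\rho^2}. \tag{8}$$

It remains to bound $v$. We have $\mathbb EV_j=1-(\mathbb E\sqrt{U_j})^2\le-2\ln\mathbb E\sqrt{U_j}$, so $v\le-2\ln\mathbb E\sqrt W$. Also:

$$\mathbb E\sqrt W\ge\frac{\mathbb E[W;W\le w]}{\sqrt w}\ge\frac2{5\sqrt w}.$$

Thus $v\le\ln(25w/4)$. Since $(\ln y)^3\le3y/2$ for $y\ge1$, the last term of (8) is at most $(5w/(4\rho))^2$. With (7), this proves (6). □

### 3.4 A compact formulation

Only finitely many values of $\theta$ are needed, and their number can be bounded independently of the distributions. They are selected by means of the entropy:

$$H(\theta)=\sum_{i\in I}\mathbb E\big[U_i(\theta)\ln U_i(\theta)\big].$$

This function is continuous, with $H(0)=0$ and $H\le n\ln K$.

**Lemma 3** *$H$ is non-decreasing. For $0\le\theta<\theta'$, $S\subseteq I$ and $w\geq1$:*

$$\Big|\mathbb E\big(W_S(\theta')-w\big)_+-\mathbb E\big(W_S(\theta)-w\big)_+\Big|\le\sqrt{\frac{H(\theta')-H(\theta)}2}.$$

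**Proof:** Fix $i$, and write $U=U_i(\theta)$ and $U'=U_i(\theta')$. The affine functions $\theta y-\Lambda_i(\theta)$ and $\theta'y-\Lambda_i(\theta')$ cross at some $y_0$. Let $u_0=\min\{K,e^{\theta y_0-\Lambda_i(\theta)}\}$.

Both $U'-U$ and $\ln(U/u_0)$ are non-negative when $A_i\ge y_0$, and non-positive otherwise. As $\mathbb EU'=\mathbb EU$, we obtain $\mathbb E[(U'-U)\ln U]\ge0$. (The r.v. $U'\ln U$ is bounded.) Consequently:

$$0\le\mathbb E[U'\ln(U'/U)]\le\mathbb E[U'\ln U']-\mathbb E[U\ln U].$$

So each term of $H$ is non-decreasing. By independence, the relative entropy of $W_S(\theta')$ with respect to $W_S(\theta)$ is at most $H(\theta')-H(\theta)$. Pinsker's inequality concludes the proof. □

Let $m$ be the largest integer such that $m/15<\sup H$, with $m=0$ if $H\equiv0$. Choose $0=\theta_0<\theta_1<\dots<\theta_m$ with $H(\theta_k)=k/15$, and set $\Theta^*=\{\theta_1,\dots,\theta_m\}$. Note that $m\le15n\ln K$.

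**Proposition 2** *Consider any independent row, $0<\varepsilon\le1/2$ and $1\le w\le1/\varepsilon$. Every $a\in\mathcal C(w,\Theta^*)$ satisfies $d(a)>1/(30Kw)$. In particular, the polyhedron $\mathcal P=\mathcal C(1/\varepsilon,\Theta^*)$ satisfies:*

$$\mathcal B_\varepsilon\subseteq\mathcal P\subseteq\mathcal B_{\varepsilon'},\qquad\varepsilon'=\frac{\varepsilon^2}{30\,\ell},$$

*and it has an extended formulation with $n+(2n+1)m=O(n^2\ln(1/\varepsilon))$ inequalities.*

**Proof:** Suppose that $\eta=\mathbb P(A(S)\ge a(S))\le1/(30Kw)$ for some $S\ne\emptyset$. Let $\gamma(\theta)=\mathbb E(W_S(\theta)-w)_+$, so that $\gamma(0)=0$. By Lemma 3, $\gamma$ changes by at most $\sqrt{1/30}<0.19$ between consecutive $\theta_k$, and also between $\theta_m$ and any larger $\theta$.

Consider first the case when $\gamma(\theta_k)\ge2/5$ for some $k$, and take the smallest such $k$. Define $p$ and $\beta$ as in Lemma 2 for $W_S(\theta_k)$, with $\rho=K$. By (4), $p\le\eta$, so that $wp<1/240$ and $2\rho wp\le1/15$. Furthermore, $w/\rho\le1/\ell<1/4$, and $\beta=\gamma(\theta_k)+wp$ lies in $[2/5,3/5]$. Then (6) gives the contradiction:

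$$0.48<\sqrt{6/25}\le\sqrt{1/240}+\sqrt{1/15+25/256}<0.48.$$

In the remaining case, $\gamma(\theta)<3/5$ for all $\theta\ge\theta_m$. Equivalently:

$$\mathbb E\min\{W_S(\theta),w\}>2/5. \tag{9}$$

By (2), $1=\mathbb EU_i(\theta)\ge\varepsilon\min\{K,e^{\theta a_i-\Lambda_i(\theta)}\}$. Since $K\varepsilon>1$, we deduce that $e^{\theta a_i-\Lambda_i(\theta)}\le1/\varepsilon$ for every $\theta$. Hence $W_S(\theta)\le\varepsilon^{-n}e^{\theta(A(S)-a(S))}$, which tends to 0 on the event $\{A(S)<a(S)\}$. Letting $\theta\to\infty$ in (9) gives $w\eta\ge2/5$, again a contradiction.

The inclusion $\mathcal B_\varepsilon\subseteq\mathcal P$ comes from Lemma 1. Finally, (3) is linearized with variables $y_{ik}$ such that $y_{ik}\ge0$, $y_{ik}\ge\theta_ka_i-\Lambda_i(\theta_k)$ and $\sum_iy_{ik}\le\ln w$. □

This result can be transferred to the decision variables. By linear programming duality, a point $x\ge0$ satisfies $ax\le b$ for all $a\in\mathcal P$ if, and only if, the following system has a non-negative solution $(z,t)$:

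$$\begin{cases}\displaystyle\sum_{i\in I}q_\varepsilon(A_i)z_{i0}+\sum_{k=1}^m\frac1{\theta_k}\Big(\sum_{i\in I}\Lambda_i(\theta_k)z_{ik}+t_k\ln\frac1\varepsilon\Big)\le b,\\[2mm] \sum_{k=0}^mz_{ik}=x_i,\quad\forall i\in I,\\[1mm] z_{ik}\le t_k,\quad\forall i\in I,\ 1\le k\le m.\end{cases}$$

This compact system is a relaxation of $X_{\varepsilon'}$. It implies the inequalities $ax\le b$ of all basic scenarios of level $\varepsilon$ at once.

## 4 On scenarios built one coefficient at a time

### 4.1 The asymptotic guarantee

When (3) is imposed for all $\theta$, the factor 30 disappears as $\varepsilon\to0$. The previous proof used one value of $\theta$ for each subset. We now add up the contributions of a whole range of values.

**Proposition 3** *Consider any independent row, $0<\varepsilon\le1/2$ and $1\le w\le1/\varepsilon$. Every $a\in\mathcal C(w)$ satisfies:*

$$d(a)\ge\frac{1-9\,\ell^{-1/8}}{Kw}.$$

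**Proof:** Conditions (2) and (3) pass to subsets of coefficients. After a translation, it is therefore sufficient to take $a=0$ and to bound $\eta=\mathbb P(A(I)\ge0)$.

We may assume that the $A_i$ have no atoms. Indeed, adding independent r.v.s uniform on $[0,t]$ preserves (2) and (3), and the resulting probability tends to $\eta$ as $t\to0$.

Let $\kappa=\ell^{-1/8}$. We may also assume that $\kappa<1/9$ and $\eta\le1/(Kw)$, since otherwise there is nothing to prove. Set $R=\kappa^4K$. From (1):

$$1\le w\le\kappa^8K=\kappa^4R. \tag{10}$$

In particular, $1<R<K$.

*Step 1: hitting times.* Let $\tau_i=\inf\{\theta\ge0\mid U_i(\theta)\ge R\}$, and $h_i(\theta)=\mathbb P(\tau_i\le\theta)$. By continuity, $\tau_i>0$, and $U_i(\tau_i)=R$ when $\tau_i$ is finite. The event $\{\tau_i=\theta\}$ thus fixes the value of $A_i$, and has probability zero. Hence $h_i$ is continuous.

For any $u\in(0,R)$:

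$$1=\mathbb EU_i(\theta)\le Kh_i(\theta)+u+R\,\mathbb P\big(u\le U_i(\theta)<R\big).$$

The last event confines $A_i$ to an interval of length $\ln(R/u)/\theta$, so its probability tends to 0 as $\theta\to\infty$. It follows that $\lim_{\theta\to\infty}Kh_i(\theta)\ge1$. Consequently, there is a first $\bar\theta$ such that:

$$\prod_{i\in I}\big(1-Kh_i(\bar\theta)\big)=\kappa.$$

On $[0,\bar\theta]$, each factor and their product lie in $[\kappa,1]$. Moreover, $\sum_iKh_i(\bar\theta)\le\ln(1/\kappa)$.

*Step 2: the truncated product.* Fix $\theta\in(0,\bar\theta]$. For $0\le t\le\theta$, define:

$$Y_j(t)=U_j(t)\mathbf 1_{\{\tau_j>\theta\}},\qquad z_j(t)=\mathbb EY_j(t),$$

and let $Y(t)=\prod_jY_j(t)$ and $Z(t)=\prod_jz_j(t)$. Then $Y_j(t)\le R$ and $1-Kh_j(\theta)\le z_j(t)\le1$. In particular, $Z(t)\ge\kappa$. We claim that:

$$\beta(t):=\frac{\mathbb E[Y(t);Y(t)>w]}{Z(t)}\le10\kappa^2. \tag{11}$$

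Apply Lemma 2 to the r.v.s $Y_j(t)/z_j(t)$, with the bound $\rho=R/\kappa$ and the threshold $w'=w/Z(t)$. By (4), $p=\mathbb P(Y(t)>w)\le\eta$; for $t=0$ this probability is zero. Using (10), we get:

$$w'p\le\kappa^7,\qquad\rho w'p\le\kappa^2,\qquad w'/\rho\le\kappa^4.$$

So whenever $\beta(t)\le3/5$, we have $\sqrt{2\beta(t)/5}\le\kappa^{7/2}+\sqrt{2\kappa^2+2\kappa^8}\le2\kappa$, which is (11).

Now $\gamma(t)=\mathbb E(Y(t)-w)_+/Z(t)$ is continuous, vanishes at $t=0$, and satisfies $\gamma(t)\le\beta(t)\le\gamma(t)+\kappa^7$. If $\gamma(t)\le1/2$, then $\beta(t)\le3/5$, and thus $\gamma(t)\le10\kappa^2<1/2$. Hence $\gamma$ never reaches $1/2$, and (11) holds on $[0,\theta]$.

*Step 3: removing one coefficient.* Take $t=\theta$, and let $Y^{i}_\theta=\prod_{j\ne i}Y_j(\theta)$. Its mean is at least $\prod_{j\ne i}(1-Kh_j(\theta))$. We split this mean according to the value of $Y^i_\theta$.

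- Values below $w/R$ contribute at most $\kappa^4$.
- Values in $[w/R,w]$ contribute at most $w\,\mathbb P(Y^i_\theta\ge w/R)$.
- By (4), $Y^i_\theta>w$ implies $A(I\setminus\{i\})>0$. Independently, $A_i\ge0$ with probability at least $\varepsilon$, by (2). So $\mathbb P(Y^i_\theta>w)\le\eta/\varepsilon\le\kappa^8/w$, and values in $(w,2w/\kappa]$ contribute at most $2\kappa^7$.
- If $Y^i_\theta>2w/\kappa$ and $Y_i(\theta)\ge\kappa/2$, then $Y(\theta)>w$. We have $\mathbb E[Y_i(\theta);Y_i(\theta)\ge\kappa/2]\ge z_i(\theta)/2\ge Z(\theta)/2$. By independence and (11), values above $2w/\kappa$ contribute at most $20\kappa^2$.

As a result:

$$w\,\mathbb P\big(Y^i_\theta\ge w/R\big)\ge\prod_{j\ne i}\big(1-Kh_j(\theta)\big)-21\kappa^2. \tag{12}$$

*Step 4: integration.* Let $F_i$ be the event that $\tau_i\le\bar\theta$ and $Y^i_{\tau_i}\ge w/R$. On $F_i$, we have $\tau_j>\tau_i$ for all $j\ne i$, so these events are disjoint. On $F_i$ we also have $W_I(\tau_i)=R\,Y^i_{\tau_i}\ge w$, so that $A(I)\ge0$ by (4).

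Since $\tau_i$ depends only on $A_i$, and $Y^i_\theta$ only on the other coefficients, (12) gives:

$$Kw\,\eta\ge\sum_{i\in I}\int_0^{\bar\theta}\Big[\prod_{j\ne i}(1-Kh_j)-21\kappa^2\Big]K\,dh_i\ge1-\kappa-21\kappa^2\ln\frac1\kappa.$$

The last inequality uses the product rule for continuous functions of bounded variation. Since $\kappa\ln(1/\kappa)\le1/e$, the right hand side is at least $1-9\kappa$. □

### 4.2 Using the i.i.d. construction for each coefficient

**Definition 3** *Let $N$ be a positive integer or $\infty$. A scenario $a$ is calibrated with horizon $N$ if, for every $i\in I$ and every positive integer $k\le N$:*

$$\mathbb P\big(A_i^{(1)}+\dots+A_i^{(k)}\ge ka_i\big)\ge\varepsilon,$$

*where the $A_i^{(j)}$ are independent copies of $A_i$.*

For finite $N$, this says that $(a_i,\dots,a_i)$ has level at least $\varepsilon$ for a row made of $N$ copies of $A_i$. The largest such $a_i$ is, up to the convention on quantiles, the value given by Lemma 12 of [10] for that row. With $N=n$, the whole scenario requires $n^2$ quantiles, and no convolution of two different distributions.

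For $r\in[0,1]$, let $c_r(\varepsilon)$ be the infimum of $d(a)$ over all $n$, all independent rows of length $n$, and all scenarios calibrated with horizon $\lceil n/r\rceil$. The horizon is infinite when $r=0$.

**Proposition 4** *For $0<\varepsilon<1/2$ and $0\le r\le1$:*

$$\max\Big\{\frac1{30},\,1-9\ell^{-1/8}\Big\}\,\frac{\varepsilon^{1+r}}\ell\ \le\ c_r(\varepsilon)\ \le\ \varepsilon^r\,\frac{\ln(1-\varepsilon)}{\ln\varepsilon}.$$

*Hence $c_r(\varepsilon)\sim\varepsilon^{1+r}/\ln(1/\varepsilon)$ as $\varepsilon\to0$, uniformly in $r$.*

**Proof:** Let $a$ be calibrated with a finite horizon $N$. Lemma 1, applied to $N$ copies of $A_i$, gives (2) and:

$$\big(\theta a_i-\Lambda_i(\theta)\big)_+\le\frac1N\ln\frac1\varepsilon,\qquad\forall\theta>0.$$

Summing over $i$ shows that $a\in\mathcal C(\varepsilon^{-r})$; for $r=0$, let $N\to\infty$. The lower bound then follows from Propositions 2 and 3, since $1/K=\varepsilon/\ell$.

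For the upper bound, let $c=\ln(1-\varepsilon)/\ln\varepsilon\in(0,1)$ and $\alpha>0$. Consider the r.v.:

$$\xi=\begin{cases}M&\text{with probability }1-e^{-c\alpha},\\ 0&\text{with probability }e^{-\alpha},\\ -1&\text{otherwise.}\end{cases}$$

First choose $M\ge1$ so that $\mathbb E\xi>0$. By the law of large numbers, there is $k_0$ such that the sum of $k\ge k_0$ copies is non-negative with probability at least $\varepsilon$. This remains true when $M$ is increased, so we may assume that $M\ge k_0$.

For $k\le M$, the sum of $k$ copies is non-negative as soon as all are zero or one equals $M$. If $k\alpha\le\ln(1/\varepsilon)$, the first event has probability $e^{-k\alpha}\ge\varepsilon$. Otherwise, the second has probability $1-e^{-ck\alpha}\ge1-\varepsilon^c=\varepsilon$. So the value 0 is calibrated with infinite horizon for every positive multiple of $\xi$.

Now take independent copies $\xi_1,\dots,\xi_s$, and set $A_i=(M+2)^{-i}\xi_i$. Their sum is less than 1, and has the sign of its first non-zero term. It is therefore non-negative with probability at most:

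$$\pi(\alpha,s)=\frac{1-e^{-c\alpha}}{1-e^{-\alpha}}+e^{-\alpha s}.$$

This tends to $c$ when $s\to\infty$ and then $\alpha\to0$, which settles the case $r=0$.

For $r>0$, let $n>s$ and $N=\lceil n/r\rceil$. Complete the row with $n-s$ coefficients equal to 0 with probability $\varepsilon^{1/N}$, and to $-1$ otherwise. The scenario $a=0$ is calibrated with horizon $N$. The total sum can be non-negative only if all the new coefficients vanish. Hence $d(0)\le\varepsilon^{(n-s)/N}\pi(\alpha,s)$. It remains to let $n\to\infty$, then $s\to\infty$, and finally $\alpha\to0$. □

The example separates the two sources of loss. The factor $\varepsilon^r$ comes from the finite horizon, and the logarithm from mixing coefficients of very different scales. Both already occur with coefficients taking at most three values.

### 4.3 Optimality among additive tests

Capped cumulants are only one way to summarize a distribution. We show that no other additive summary does asymptotically better.

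An *additive test* is given, for each $n$ and $\varepsilon$, by a possibly infinite family of conditions:

$$\sum_{i\in I}f_j(\mu_i,a_i)\le b_j,\qquad\forall j\in J,$$

where $\mu_i$ is the distribution of $A_i$. The set $J$, the real functions $f_j$ and the numbers $b_j$ are arbitrary. They may depend on $n$ and $\varepsilon$, but not on the row.

The test is *complete* if it accepts all of $\mathcal B_\varepsilon$ for every independent row. Its *guarantee* is the infimum of $d(a)$ over all $n$, all independent rows and all accepted scenarios.

**Proposition 5** *For $0<\varepsilon<1/2$, every complete additive test has a guarantee of at most $c_1(\varepsilon)$. As $\varepsilon\to0$, the best guarantee of such a test is:*

$$(1+o(1))\,\frac{\varepsilon^2}{\ln(1/\varepsilon)},$$

*and the test defining $\mathcal C(1/\varepsilon)$ attains this asymptotic value.*

**Proof:** Let $a$ be calibrated with horizon $n$. For each $i$, a complete test accepts $(a_i,\dots,a_i)$ for the row made of $n$ copies of $A_i$. Hence $nf_j(\mu_i,a_i)\le b_j$ for all $j$. Averaging over $i$ shows that the test accepts $a$. Its guarantee is thus at most $c_1(\varepsilon)$, which is estimated in Proposition 4.

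Conversely, (2) can be written $\sum_i(a_i-q_\varepsilon(A_i))_+\le0$. So $\mathcal C(1/\varepsilon)$ is defined by an additive test. This test is complete by Lemma 1, and Proposition 3 bounds its guarantee from below. □

Since $\mathcal P\supseteq\mathcal C(1/\varepsilon)$, the order of $\varepsilon'$ in Proposition 2 cannot be improved for the polyhedron $\mathcal P$ either.

### 4.4 Illustration on a simple example

Suppose that each $A_i$ is strictly stable with its own index $\alpha_i\in(0,2]$, and that $q_\varepsilon(A_i)\ge0$. The sum of $k$ copies of $A_i$ is distributed as $k^{1/\alpha_i}A_i$. The largest scenario calibrated with horizon $n$ is then:

$$a_i=q_\varepsilon(A_i)\min\big\{1,\,n^{1/\alpha_i-1}\big\}.$$

A centered gaussian coefficient receives its quantile divided by $\sqrt n$, while a Cauchy coefficient keeps its whole quantile. By Proposition 4, this scenario has level at least $\varepsilon^2/(30\ell)$, whatever the mixture of indices, scales and skewness parameters.

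By comparison, the symmetric rule of [10, Lemma 8] does not apply once a coefficient is skewed. The values given by its other two rules tend to $-\infty$ as $n$ grows, for every coefficient unbounded from below.

## 5 Conclusion

For independent coefficients, the polyhedron of basic scenarios can have arbitrary right hand sides at a given level. Between the levels $\varepsilon\le1/2$ and $\varepsilon^2/(30\ell)$, it nevertheless admits a compact description, whose data involve only one-dimensional quantiles and expectations. The i.i.d. construction of [10] can be applied coefficient by coefficient. As $\varepsilon\to0$, its worst level is asymptotic to $\varepsilon^2/\ln(1/\varepsilon)$ with horizon $n$, and to $\varepsilon/\ln(1/\varepsilon)$ with infinite horizon.

These are worst-case results, and no numerical test has been performed. The convergence in Proposition 3 is slow: for $\varepsilon=0.1$, our bounds only place $c_1(\varepsilon)$ between $5\cdot10^{-5}$ and $5\cdot10^{-3}$. Optimality is proved among additive tests only. Whether some other formulation of polynomial size loses only a constant factor in the level remains open.

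## Appendix

### A Proof of Proposition 1

Let $C$ be a Cauchy r.v. with unit scale, translated so that $\mathbb P(C\ge0)=\varepsilon$. Let $\sigma_i=2^i$, and let $f_i$ be the density of $\sigma_iC$. For the row with these densities, $A(S)$ is distributed as $\sigma(S)C$, so all the quantiles $q_\varepsilon(A(S))$ are zero. We perturb this row.

For $T\subseteq I$, let $G_T(y)=\mathbb P(\sigma(T)C+y\ge0)$. These $2^n$ functions and the constant function 1 are linearly independent, even up to equality almost everywhere. Indeed, $G_\emptyset$ is the only one with a jump. The derivatives of the other $G_T$ are rational functions with pairwise distinct poles, because the numbers $\sigma(T)$ are distinct.

For each $S\ne\emptyset$, select $i(S)\in S$. By linear independence, there is a smooth function $\psi_S$ with compact support such that $\int\psi_S=0$ and:

$$\int\psi_SG_T=\begin{cases}1&\text{if }T=S\setminus\{i(S)\},\\0&\text{otherwise.}\end{cases}$$

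Given $t=(t_S)_{S\neq\emptyset}$, assign to $A_i$ the function $f_i+\sum_{S:\,i(S)=i}t_S\psi_S$. For small $t$, this is an everywhere positive probability density. For the resulting row and $y=(y_S)_{S\neq\emptyset}$, define $\Phi_S(t,y)=\mathbb P(A(S)\ge y_S)$.

The map $\Phi$ is continuously differentiable, and $\Phi_S(0,0)=\varepsilon$ for all $S$. At $(0,0)$, the derivative $\partial\Phi_{S'}/\partial t_S$ equals $\int\psi_SG_{S'\setminus\{i(S)\}}$ if $i(S)\in S'$, and zero otherwise. The Jacobian matrix with respect to $t$ is therefore the identity.

By the implicit function theorem, for small $\delta>0$ there is a small $t$ such that $\Phi_S(t,\delta q)=\varepsilon$ for all $S$. Since the densities are positive, this means that $q_\varepsilon(A(S))=\delta q(S)$. Dividing all coefficients by $\delta$ gives the required row. □
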